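# Gaussian Transport Plans for Adversarial Robustness and the K-Convexity Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhagoji, Cullina and Mittal showed that a constant translation is an optimal attack on two Gaussian classes with a common covariance, in every norm. We determine how much of this survives when the covariances differ. For any two nondegenerate Gaussians and any norm, we construct an affine attack and a classifier whose losses nearly match once the attack's budget is multiplied by $O(K)$. Here $K$ is the K-convexity constant of the norm, which is $O(\log d)$ in $d$ dimensions. At fixed accuracy, this factor has the right order for every norm. We also construct Gaussian classes on which the optimal adversary forces almost random guessing, while every jointly Gaussian transport plan certifies almost no loss even with $\Omega(\log d)$ times the budget. For $\ell_1$ and $\ell_\infty$ adversaries the tight factor is $\sqrt{\log d}$. Gaussian plans lose a bounded factor over a family of norms if and only if $K$ is bounded on that family.

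## 1 Introduction

An evasion adversary perturbs a test example, within a budget, before the classifier sees it. With two classes, the least achievable loss is determined by an optimal transport cost [1, 2]. Computing this cost means optimizing over all couplings or all classifiers, which is rarely possible in high dimension.

The main solved case is that of two Gaussians with a common covariance. There, Bhagoji, Cullina and Mittal [1] match a "translate and pair" coupling with a linear classifier, for every norm. With unequal covariances, the natural replacements are jointly Gaussian couplings and quadratic scores. These solve the transport problem for squared Euclidean cost exactly [13]. We ask: *do Gaussian couplings also determine the adversarial robustness of Gaussian data?*

The answer is governed by a classical invariant of the adversary's norm, its K-convexity constant $K$. Gaussian couplings and quadratic scores determine the optimal loss up to a factor $O(K)$ in the budget, and each can lose a factor of that order.

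**What follows from this?** The method of [1] extends to all pairs of Gaussians, with a dimension-free loss for $\ell_p$ adversaries when $1<p<\infty$. It has no dimension-free extension for the $\ell_\infty$ adversary. In that case, a strong attack on Gaussian data may have to be nonlinear.

**Contributions:** i) We give nearly matching attacks and classifiers for arbitrary Gaussian classes and norms (Theorem 1). ii) We prove lower bounds against all Gaussian attacks, which are tight for every $\ell_p$ norm and for the worst norm in each dimension (Theorem 2). iii) We show that the factor $K$ in Theorem 1 is needed for each individual norm (Theorem 3).

## 2 Preliminaries and Notation

| Symbol | Usage |
|---|---|
| $P_1,P_{-1}$ | Equally likely classes, nondegenerate Gaussians on $\mathbb R^d$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_*,\ \mathcal B$ | Adversary's norm, its dual, and its unit ball |
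| $\vert\cdot\vert$ | Euclidean norm |
| $g$ | Standard Gaussian vector |
| $c,C$ | Positive absolute constants, which may change between uses |

The loss of a Borel classifier $h$ at budget $\beta>0$ is
$$L(h,\beta)=\tfrac12\sum_{y=\pm1}P_y\{x:\ h(x+z)\ne y\text{ for some }z\in\beta\mathcal B\}.$$
We write $L^*(\beta)=\inf_hL(h,\beta)$.

**K-convexity.** The linear part of a square-integrable $F:\mathbb R^n\to\mathbb R^d$ is $F_{\rm lin}(x)=\mathbb E[F(g)g^\top]x$. The constant $K$ is the least number such that
$$\mathbb E\|F_{\rm lin}(g)\|^2\le K^2\,\mathbb E\|F(g)\|^2\qquad\text{for all }n,F.$$
It is unchanged on passing to an $\ell_2$-sum of copies of the space. We use three published results.

- **(K1)** $K\le C\log(d+1)$ for every norm (Pisier; see [7]).
- **(K2)** For $\ell_p^d$, $K\le C\sqrt{\min(p^*,\log(d+1))}$, where $p^*=\max(p,\frac p{p-1})$. This holds because $K$ is self-dual and bounded by the Gaussian type 2 constant [16].
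- **(K3)** For each $k$, every space with sufficiently large $K$ has a subspace 2-isomorphic to $\ell_1^k$. This is the local form of Pisier's theorem [8].

**Gaussian estimates.** We use Anderson's inequality, Gaussian concentration, the Gaussian Poincaré inequality, and the equivalence of the first and second moments of the norm of a Gaussian vector [11]. The following hold for every norm and every Gaussian vector $V$, centered or not.

- **(G1)** If $\mathbb EVV^\top\preceq M$ and $\mathbb E\|M^{1/2}g\|\le m$, then $\mathbb E\exp(\|V\|^2/(c_0m)^2)\le2$. Here $c_0$ is a fixed absolute constant.
- **(G2)** If $\Pr[\|V\|\le t]\ge p$, then $\mathbb E\|V-\mathbb EV\|\le2t/p$ and $\|\mathbb EV\|\le2t/p$.

Fact (G1) is Gaussian concentration. For (G2), write $p=\Pr[|g_1|\le a]$, so that $a\ge p\sqrt{\pi/2}$. Anderson's inequality and the S-inequality [12] give $\Pr[\|V-\mathbb EV\|>st]\le\Pr[|g_1|>sa]$ for $s\ge1$. Integrating gives the first bound. For the second, apply a functional norming $\mathbb EV$, and note that a univariate normal density is at most $1/(4x)$ at distance $x$ from its mean.

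## 3 Bounds from Gaussian couplings and quadratic potentials

We restrict each side of the transport duality of [1] to a finite-dimensional family.

**Definition 1 (Gaussian attacks).** A Gaussian attack consists of a jointly Gaussian pair $(X_y,Z_y)$ with $X_y\sim P_y$, for each $y$. Put
$$\nu_y(\cdot)=\Pr[X_y+Z_y\in\cdot\,,\ \|Z_y\|\le\beta].$$
The value of the attack at budget $\beta$ is $\frac12(\nu_1\wedge\nu_{-1})(\mathbb R^d)$. Let $L_G(\beta)$ be the supremum of these values.

Thus $Z_y$ is an affine function of $X_y$ plus independent Gaussian noise, and the examples whose perturbations are within budget are paired in place. Constant $Z_y$ gives the plans of [1].

**Definition 2 (Quadratic potentials).** For a polynomial $q$ of degree at most two, let
$$\ell(q,\beta)=\tfrac12\sum_yP_y\{x:\ yq(x)\le\beta\|\nabla q(x)\|_*\},\qquad L_Q(\beta)=\inf_q\ell(q,\beta).$$

This is the loss of $q$ under a linearized attack [15]. It need not bound the true loss of $\operatorname{sgn}q$, but it bounds the loss of another classifier.

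**Lemma 1.** $L_G(\beta)\le L^*(\beta)\le L_Q(\beta)$.

*Proof.* Any $h$ has loss at least $\frac12\sum_y\nu_y\{h\ne y\}$, which is at least the value of the attack.

For the second inequality, let $A_y=\{yq>\beta\|\nabla q\|_*\}$. Quadratics satisfy
$$q(x)-q(x')=\tfrac12\langle\nabla q(x)+\nabla q(x'),\,x-x'\rangle.$$
Hence $\|x-x'\|>2\beta$ whenever $x\in A_1$ and $x'\in A_{-1}$. The classifier that equals $1$ exactly on the open set $A_1+\beta\mathcal B$ is therefore robustly correct for class $y$ on $A_y$. ∎

For equal covariances, the proof of Theorem 2 in [1] shows that the three quantities coincide.

## 4 Gaussian data: Optimal loss up to the factor $K$

**Theorem 1.** *For every norm, every pair of nondegenerate Gaussians, and all $\beta>0$ and $\eta,\delta\in(0,1]$,*
$$L_Q(\beta)\le\max\{\delta,\ (1+\eta)L_G(\lambda\beta)\},\qquad\lambda=CK\,\frac{\log^2(2/(\eta\delta))}{\eta^2}.$$
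*Deterministic affine attacks suffice on the right side.*

**Section Roadmap:** We tilt the two classes toward each other by a quadratic $q$, and move them along the gradient of the same $q$. A degree argument finds $q$ for which the resulting laws coincide. We then compare the value of this attack with the loss of $q$ point by point.

The first lemma turns gradients into perturbations linearly. It is the only source of the factor $K$.

**Lemma 2.** *For each $r>0$ there is a continuous map $H$ from positive semidefinite matrices to positive semidefinite matrices such that, for $G\sim\mathcal N(0,M)$,*
$$\mathbb E\|H(M)G\|\le K,\qquad\operatorname{tr}(H(M)M)\ge\mathbb E\|G\|_*-r/2.$$

**Tilted classes.** Let $\mathcal Q$ be the space of polynomials $q(x)=\frac12x^\top Ax+b^\top x$ with $A$ symmetric. Define
$$\Psi(q)=\log\mathbb E_{P_1}e^{-q}+\log\mathbb E_{P_{-1}}e^{q}.$$
When $\Psi(q)<\infty$, let $Y_y$ have the Gaussian law $P_y^q\propto e^{-yq}P_y$, and set
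$$M(q)=\sum_y\mathbb E\,\nabla q(Y_y)\nabla q(Y_y)^\top,\qquad m(q)=\mathbb E\|M(q)^{1/2}g\|_*.$$
Let $\mathcal Q_r=\{q:\Psi(q)\le1,\ m(q)\le r\}$.

**Lemma 3.** *Suppose $J>0$ and $\Psi\ge-J$ on $\mathcal Q_r$. Put $\Gamma(q)=(17J/r)H(M(q))$. Then there is $q\in\mathcal Q_r$ such that both maps $w\mapsto w+y\Gamma(q)\nabla q(w)$ are invertible, and their inverses $a_y$ give $a_1(Y_1)$ and $a_{-1}(Y_{-1})$ the same law.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Set
$$\Lambda=\log\frac{44}{\eta\delta},\qquad\gamma=\frac\eta{12},\qquad r=\frac{\gamma^2}{c_0\beta\sqrt{2\Lambda}}.$$
For $q\in\mathcal Q_r$, let $B_y=\beta\|\nabla q(Y_y)\|_*$. By (G1),
$$\mathbb Ee^{B_y^2}\le2,\qquad\Pr[B_y>\gamma^2]\le2e^{-2\Lambda}.\tag{1}$$
Let $\rho=e^{\Psi(q)/2}\le\sqrt e$. Adding a suitable constant to $q$ gives $\bar q$ with $dP_y=\rho e^{y\bar q}\,dP_y^q$ for both $y$. Since $s\le s^2+\frac14$,
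$$\ell(\bar q,\beta)\le\frac\rho2\sum_y\mathbb Ee^{B_y}\le3\rho.$$
If $3\rho\le\delta$ for some $q\in\mathcal Q_r$, we are done. Otherwise $\Psi\ge-2\Lambda$ on $\mathcal Q_r$, and we take $q$ and $\Gamma=\Gamma(q)$ from Lemma 3 with $J=2\Lambda$.

**The attack.** Let $W$ have the common law in Lemma 3, and let $Z=\Gamma\nabla q(W)$. We may couple the tilted classes by $Y_y=W+yZ$.

Since $\nabla q(W)$ is the average of the two vectors $\nabla q(Y_y)$, we have $\mathbb EZZ^\top\preceq\Gamma M(q)\Gamma$. Lemma 2 and (G1) give
$$\Pr[\|Z\|>t]\le2e^{-2\Lambda},\qquad t:=c_0K\frac{34\Lambda}r\sqrt{2\Lambda}\le\lambda\beta.\tag{2}$$
Write $\bar q(Y_y)=T+yD$. Both $T$ and $D$ are functions of $W$, and
$$D=\langle\nabla q(W),\Gamma\nabla q(W)\rangle\ge0.$$
Use the affine attack $Z_y=a_y(X_y)-X_y$ at budget $t$. The density of $\nu_y$ relative to the law of $W$ is $\rho e^{D+yT}\mathbf 1[\|Z\|\le t]$. Therefore
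$$L_G(\lambda\beta)\ge\frac\rho2\,\mathbb E\big[e^{D-|T|}\mathbf 1[\|Z\|\le t]\big].\tag{3}$$

**The classifier.** Take $\tau$ uniform on $[-\gamma,\gamma]$. For each value of $\tau$,
$$\ell(\bar q-\tau,\beta)=\frac\rho2\,\mathbb E\sum_ye^{D+yT}\mathbf 1[D+y(T-\tau)\le B_y].\tag{4}$$
Let $\mathcal G$ be the event that $\|Z\|\le t$ and $B_1,B_{-1}\le\gamma^2$.

On $\mathcal G$, the indicator for $y$ forces $y(T-\tau)\le\gamma^2$, because $D\ge0$. This implies $e^{yT}\le e^{2\gamma+2\gamma^2}e^{-|T|}$. Both indicators can hold only when $|T-\tau|\le\gamma^2$, which has probability at most $\gamma$ over $\tau$. By (3), the contribution of $\mathcal G$ to the average of (4) is at most
$$(1+\gamma)e^{2\gamma+2\gamma^2}L_G(\lambda\beta)\le e^{\eta/3}L_G(\lambda\beta).$$

Off $\mathcal G$, each summand is at most $e^{\gamma+B_y}$. By (1) and (2), $\mathbb Ee^{2B_y}\le2e$ and $\Pr[\mathcal G^c]\le6e^{-2\Lambda}$. Cauchy–Schwarz bounds this contribution by $e^{1/2+\gamma}\sqrt{12e}\,e^{-\Lambda}\le\eta\delta/4$.

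Thus $L_Q(\beta)\le e^{\eta/3}L_G(\lambda\beta)+\eta\delta/4$. The theorem follows because $e^{\eta/3}\le(1+\eta)(1-\eta/4)$ on $[0,1]$. ∎

### 4.1 Special cases

**Additive error:** Take $\delta=\eta$ and apply Lemma 1. For $\lambda=O_\eta(K)$,
$$L_G(\lambda\beta)\ge L^*(\beta)-\eta,\qquad L_Q(\beta)\le L^*(\lambda\beta)+\eta.$$

**Particular norms:** At fixed $\eta$, (K1) and (K2) give $\lambda=O(\log d)$ for every norm and $\lambda=O(\sqrt{\min(p^*,\log d)})$ for $\ell_p$. These bounds do not depend on the means or the covariances.

## 5 Gaussian data: Lower bounds on the budget factor

### 5.1 Gaussian attacks

Say that a norm has *attack gap* $\lambda$ if, for every $\eta\in(0,\frac14)$, there are centered nondegenerate Gaussians with
$$L^*(1)\ge\tfrac12-\eta\qquad\text{and}\qquad L_G(\eta^{7/2}\lambda)\le\eta.$$

**Theorem 2.** *In (i) and (ii), let $d$ exceed an absolute constant.*

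*(i) Some norm on $\mathbb R^d$ has attack gap $c\log d$.*

*(ii) For every $p\in[1,\infty]$, the space $\ell_p^d$ has attack gap $c\sqrt{\min(p^*,\log d)}$.*

*(iii) For every finite-dimensional normed space, some finite $\ell_2$-sum of copies of it has attack gap $cK$.*

*(iv) For every $\lambda$, all norms with sufficiently large $K$ have attack gap $\lambda$.*

Parts (i)–(iii) match Section 4.1. Part (iv) and Theorem 1 give the equivalence stated in the abstract.

The examples start from the Bayesian model in Section 5 of [1], where the class mean is itself Gaussian. We record that mean in extra coordinates, at a scale too large for the adversary to disturb. Given these coordinates, the best attack is a translation. We arrange that every good choice of translation depends nonlinearly on them.

**Definition 3.** A *$\lambda$-obstruction* consists of subspaces $S,N\subseteq\mathbb R^d$ and a linear map $u:\mathbb R^n\to\mathbb R^d$, with $n=\dim S$ and $S\cap(N+u\mathbb R^n)=\{0\}$, such that:

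- (a) $\mathbb E\operatorname{dist}(ug,N)\le1$, with distance measured in $\|\cdot\|$;
- (b) $\mathbb E\|vg\|\ge\lambda$ for every linear $v$ such that $v-u$ takes values in $S+N$.

**Lemma 4.** *A norm with a $\lambda$-obstruction has attack gap $\lambda/4$.*

*Proof.* Put $t=\eta^{5/2}\lambda/4$. We construct classes with $L^*(1/\eta)\ge\frac12-\eta$ and $L_G(t)\le\eta$. Rescaling then proves the lemma.

Fix an isomorphism $\iota:\mathbb R^n\to S$. Choose a linear $\pi:\mathbb R^d\to\mathbb R^n$ with $\pi\iota=I$ that vanishes on $N+u\mathbb R^n$. Let $g,\xi,\xi'$ be independent standard Gaussians on $\mathbb R^n$, $N$ and $\ker\pi$. Define
$$X_y=R\,\iota g+y\,ug+s\xi+\sigma\xi'.$$
Choose $\sigma>0$ so that an $\mathcal N(0,\sigma^2I_d)$ vector has expected norm at most $t$. The numbers $R$ and $s$ will be large. Each $X_y$ is nondegenerate and determines $g$.

**The optimal adversary.** Choose measurably a nearest point $f(g)\in N$ to $ug$. The adversary replaces $y\,ug$ by $yf(g)$ whenever this costs at most $1/\eta$. By (a), this happens with probability at least $1-\eta$. For each such $g$, the attacked conditional laws differ by the shift $2f(g)\in N$, so their total variation distance tends to zero as $s\to\infty$. Hence $L^*(1/\eta)\ge\frac12-\eta$ for large $s$.

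**Gaussian adversaries.** Suppose that a Gaussian attack at budget $t$ has $(\nu_1\wedge\nu_{-1})(\mathbb R^d)=p>2\eta$. Couple the two attacked examples, with latent variables $(g_y,\xi_y,\xi_y')$, so that on an event $\mathcal E$ of probability $p$,
$$X_1+Z_1=X_{-1}+Z_{-1},\qquad\|Z_1\|,\|Z_{-1}\|\le t.\tag{5}$$
Write $Z_y=b_y+v_yg_y+\zeta_y$, where $\zeta_y$ is centered Gaussian and independent of $g_y$. Put $e_y=\zeta_y+\sigma\xi'_y$. By (G2) and Jensen's inequality,
$$\mathbb E\|v_yg\|\le2t/p,\qquad\mathbb E\|e_y\|\le3t/p.$$
Define
$$\Delta=2u+v_1-v_{-1},\qquad\Theta=(\operatorname{Cov}e_1+\operatorname{Cov}e_{-1}+\sigma^2I)^{1/2}.$$
Then $\mathbb E\|\Theta g\|\le7t/p$.

Fix a nonzero $\phi\perp S+N$. On $\mathcal E$, equation (5) gives
$$\langle\phi,\Delta g_1+b_1-b_{-1}\rangle=\langle\phi,e_{-1}-e_1\rangle+\langle\phi,(v_{-1}-u)(g_{-1}-g_1)\rangle.\tag{6}$$
Applying $\pi$ to (5) gives $R(g_1-g_{-1})=\pi(Z_{-1}-Z_1)$. Also, the operator norm of $v_{-1}$ is bounded in terms of $t/\eta$. We can therefore fix $R$, independently of $s$ and of the attack, so that the last term of (6) has magnitude at most $\sigma|\phi|\le|\Theta\phi|$.

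The first term on the right of (6) has second moment at most $2|\Theta\phi|^2$. Its magnitude exceeds $2|\Theta\phi|/\sqrt p$ with probability at most $p/2$. So the left side has magnitude at most $3|\Theta\phi|/\sqrt p$ with probability at least $p/2$. It is normal with standard deviation $|\Delta^\top\phi|$, and bounding its density yields
$$|\Delta^\top\phi|\le5p^{-3/2}|\Theta\phi|\qquad\text{for all }\phi\perp S+N.$$

Consequently there is a Euclidean contraction $O:\mathbb R^n\to\mathbb R^d$ with $\Delta^\top\phi=5p^{-3/2}O^\top\Theta\phi$ for all such $\phi$. Set
$$v=\tfrac12\big(5p^{-3/2}\Theta O-v_1+v_{-1}\big).$$
Then $v-u=\frac12(5p^{-3/2}\Theta O-\Delta)$ takes values in $S+N$. However,
$$\mathbb E\|vg\|\le20p^{-5/2}t<4\eta^{-5/2}t=\lambda,$$
contrary to (b). ∎

Appendix B constructs the obstructions and completes the proof of Theorem 2.

### 5.2 Quadratic potentials

**Theorem 3.** *For every norm there is $\Sigma\succ0$ such that the classes $P_1=\mathcal N(0,4\Sigma)$ and $P_{-1}=\mathcal N(0,\Sigma)$ satisfy*
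$$L^*(cK)\le e^{-cK^2},\qquad L_Q(C\eta^{-3/2})\ge\tfrac12-\eta\quad\text{for all }\eta\in(0,\tfrac12).$$

The proof is in Appendix C. Since $L_G\le L^*$, the conclusion of Theorem 1 with $\delta<\frac14$ requires $\lambda\ge cK$ for every norm whose $K$ exceeds an absolute constant.

## 6 Related work and Concluding Remarks

**Optimal robustness for Gaussian data:** The common-covariance problem was solved in [1]. Dan et al. [3] study its statistical rates, and Dobriban et al. [4] treat class imbalance and three classes. Pydi and Jog [2] solve the unequal-variance problem in one dimension. Richardson and Weiss [5] analyze the vulnerability of the ordinary Bayes classifier under unequal covariances, and Fawzi et al. [6] bound the Euclidean robustness of quadratic classifiers. Our bounds concern the optimum over all classifiers, for arbitrary covariances and norms.

**Transport and robust testing:** Gaussian couplings are optimal for squared Euclidean cost [13], which depends only on the first two moments of a coupling. The adversarial cost lacks this property. Our comparison of (3) and (4) is in the spirit of Huber's least favorable pairs [14], combined with Chernoff's exponential tilting.

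**Geometry of normed spaces:** The link between K-convexity and lifting random series from quotient spaces is classical. Bourgain [9] proved that (K1) is sharp. The complex product and its random sparsification in Appendix B are his ideas, adapted here to Gaussian coefficients; see Iyer et al. [10] for an exposition. The new steps are the matching argument of Section 4 and the reductions of Section 5.

### 6.1 Concluding remarks

At fixed accuracy, the gap between Gaussian couplings and quadratic potentials has order $K$. We have not optimized the dependence on $\eta$ and $\delta$, and the degree argument does not supply an efficient algorithm. It remains open whether Gaussian attacks alone lose a factor $cK$ in every norm, without passing to an $\ell_2$-sum.

## A Lemmas for Theorem 1

### A.1 Proof of Lemma 2

Choose $\varepsilon$ with $\varepsilon\mathbb E\|g\|_*=r/2$. Let $G'=G+\varepsilon g$, with $g$ independent of $G$, and let $M'=M+\varepsilon^2I$. The gradient $F$ of $\|\cdot\|_*$ exists almost everywhere and satisfies $\|F(x)\|\le1$ and $\langle F(x),x\rangle=\|x\|_*$. Define
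$$H=\mathbb E[F(G')G'^\top]M'^{-1}.$$
This is continuous in $M$. Differentiating the Gaussian density shows that $H$ is the Hessian at zero of the convex function $x\mapsto\mathbb E\|x+G'\|_*$. Hence $H\succeq0$.

The vector $HG'$ is the linear part of $F(G')$, so $\mathbb E\|HG\|\le\mathbb E\|HG'\|\le K$. Finally, $\mathbb E[G\mid G']=MM'^{-1}G'$ gives
$$\operatorname{tr}(HM)=\mathbb E\langle F(G'),G\rangle=\mathbb E\|G'\|_*-\varepsilon\mathbb E\langle F(G'),g\rangle\ge\mathbb E\|G\|_*-r/2.\qquad∎$$

### A.2 Proof of Lemma 3

**Compactness.** Let $\Sigma_y$ be the covariance of $P_y$. The convex function $\Psi$ is finite and smooth on the open set where $\Sigma_y^{-1}+yA\succ0$ for both $y$, and is infinite elsewhere. The set $\{\Psi\le1\}$ is closed by Fatou's lemma.

It is also bounded. Both class densities are bounded below on the Euclidean unit ball, so $e^{\Psi(q)}$ is at least a positive multiple of $\iint\cosh(q(x)-q(x'))\,dx\,dx'$ over that ball. This integral tends to infinity as $q\to\infty$ in $\mathcal Q$.

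**The decrease in $q$.** Write $\Gamma=\Gamma(q)$, $\tilde A=\Gamma^{1/2}A\Gamma^{1/2}$ and $\kappa(q)=\|\tilde A\|_{\rm op}$. If $\kappa(q)<1$, the inverses $a_y$ exist, because $\Gamma A$ and $\tilde A$ have the same eigenvalues.

Put $W_y=a_y(Y_y)$ and $U_y=\Gamma^{1/2}\nabla q(W_y)$. From $Y_y=W_y+y\Gamma^{1/2}U_y$ we obtain
$$(I+y\tilde A)U_y=\Gamma^{1/2}\nabla q(Y_y),\tag{7}$$
$$y\big(q(Y_y)-q(W_y)\big)=|U_y|^2+\tfrac y2U_y^\top\tilde AU_y\ge\tfrac12|U_y|^2.\tag{8}$$
Fix an inner product on $\mathcal Q$, and define a continuous vector field $\Phi$ by
$$\langle\Phi(q),f\rangle=\mathbb Ef(W_1)-\mathbb Ef(W_{-1})\qquad(f\in\mathcal Q).$$
At a zero of $\Phi$, the Gaussians $W_1$ and $W_{-1}$ have the same first two moments, and hence the same law.

Convexity and $\Psi(0)=0$ give
$$\mathbb Eq(Y_1)-\mathbb Eq(Y_{-1})=-\langle\nabla\Psi(q),q\rangle\le-\Psi(q).$$
Together with (8), this yields
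$$\langle\Phi(q),q\rangle\le-\Psi(q)-\tfrac12\sum_y\mathbb E|U_y|^2.\tag{9}$$

**Existence of a zero.** By compactness, there is $\alpha>0$ such that $\operatorname{Cov}Y_y\succeq\alpha\|\Gamma(q)\|_{\rm op}I$ whenever $\Psi(q)\le1$. Choose $\kappa_0\in(0,1)$ with $\alpha\kappa_0^2/(1-\kappa_0)^2>2J$. The set
$$\mathcal O=\{q:\ \Psi(q)<1,\ m(q)<r,\ \kappa(q)<\kappa_0\}$$
is a bounded open neighborhood of zero. Its closure lies in $\mathcal Q_r$, and $\Phi$ is continuous on that closure. Each boundary point falls into one of three cases.

1. $\Psi(q)=1$. Then the right side of (9) is negative.

2. $m(q)=r$. By (7) and Lemma 2,
$$\tfrac12\sum_y\mathbb E|U_y|^2\ge\tfrac18\operatorname{tr}(\Gamma M(q))\ge\tfrac{17}{16}J.$$

3. $\kappa(q)=\kappa_0$. Then $\tilde Az=-y\kappa_0z$ for some unit vector $z$ and sign $y$. By (7),
$$\mathbb E|U_y|^2\ge\frac{\operatorname{Var}\langle A\Gamma^{1/2}z,Y_y\rangle}{(1-\kappa_0)^2}\ge\frac{\alpha|\tilde Az|^2}{(1-\kappa_0)^2}>2J.$$

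Since $-\Psi\le J$, in every case $\langle\Phi(q),q\rangle<0$. The straight homotopy from the identity to $-\Phi$ therefore has no zero on $\partial\mathcal O$. By homotopy invariance of the Brouwer degree, $\Phi$ has a zero in $\mathcal O$. ∎

## B Proof of Theorem 2

Let $N$ be a subspace of a normed space $Y$, and let $u:\mathbb R^n\to Y$ be linear. A *lift* is a linear $v$ such that $v-u$ takes values in $N$. Say that $(Y,N,u)$ has *ratio* $\lambda$ if every lift satisfies
$$\mathbb E\|vg\|\ge\lambda\,\mathbb E\operatorname{dist}(ug,N)>0.$$
After rescaling $u$, this gives a $\lambda$-obstruction in $\mathbb R^n\times Y$ with $S=\mathbb R^n\times\{0\}$, for any norm satisfying $\|(0,z)\|=\|z\|\le\|(z',z)\|$.

An obstruction in a subspace is also one in the whole space. A $D$-isomorphism reduces its parameter by at most the factor $D$. By Lemma 4, it remains to construct triples with large ratio.

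### B.1 A symmetrization

Let $Y$ be a normed space of scalar or vector functions on $\{\pm1\}^k$, on which the translations $f(\omega)\mapsto f(\vartheta\omega)$ act as isometries. Let $N$ consist of the functions in $Y$ whose degree-one Fourier coefficients vanish. Split $g$ into blocks $g_1,\dots,g_k$, and suppose that $(ug)(\omega)=\sum_j\omega_jTg_j$ for a linear map $T$. Then every lift satisfies
$$\mathbb E\|vg\|\ge\mathbb E\|ug\|.\tag{10}$$
Indeed, for each $\vartheta\in\{\pm1\}^k$, the function $\omega\mapsto[v(\vartheta_1g_1,\dots,\vartheta_kg_k)](\vartheta\omega)$ has expected norm $\mathbb E\|vg\|$. Averaging over $\vartheta$ retains only the $\omega_j$ coefficient of the contribution from block $j$. The average is thus $ug$, and Jensen's inequality gives (10).

### B.2 Parts (ii) and (iv)

**The $\ell_\infty$ norm.** Let $Y$ consist of all real functions on $\{\pm1\}^n$, with the maximum norm and $N$ as in B.1. Put $\theta=n^{-1/2}$ and $(ug)(\omega)=\theta\sum_jg_j\omega_j$. Then $\mathbb E\|ug\|=\sqrt{2n/\pi}$. The function
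$$f_g(\omega)=\operatorname{Im}\prod_{j=1}^n(1+i\theta g_j\omega_j)$$
has degree-one part $ug$, and
$$\mathbb E\|f_g\|\le\mathbb E\prod_j(1+g_j^2/n)^{1/2}\le\sqrt e.$$
By (10), the triple has ratio $c\sqrt n$.

**The $\ell_1$ norm.** Let $\Omega$ be a $\frac12$-net of the unit sphere in $\mathbb R^n$ with at most $5^n$ points. Its convex hull contains the Euclidean ball of radius $\frac12$. On $Y=\ell_1^\Omega$, define $\Pi z=\sum_\omega z_\omega\omega$. Let $N=\ker\Pi$, and let $u$ be a right inverse of $\Pi$. Then $\mathbb E\operatorname{dist}(ug,N)\le2\mathbb E|g|\le2\sqrt n$.

A lift $v$ with rows $v_\omega$ satisfies $n=\operatorname{tr}(\Pi v)\le\sum_\omega|v_\omega|$. Hence $\mathbb E\|vg\|_1\ge n\sqrt{2/\pi}$, and this triple also has ratio $c\sqrt n$.

Thus $\ell_1^{6^n}$ and $\ell_\infty^{6^n}$ both contain $c\sqrt n$-obstructions. For $n\le p^*$, the space $\ell_p^{6^n}$ is 6-isomorphic to one of them. Taking $n=\lfloor\min(p^*,\log_6d)\rfloor$ proves (ii). The $\ell_1$ example and (K3) prove (iv).

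### B.3 Part (i)

We reduce the dimension of the $\ell_\infty$ example. Let $I\subseteq\{1,\dots,n\}$ contain each index independently with probability $\theta/(1+\theta)$. Write $g_I$ and $\omega_I$ for products over $I$, and put $c_I=\operatorname{Im}(i^{|I|})\mathbf 1[|I|\ge3]$. Expanding the product gives
$$f_g(\omega)=(ug)(\omega)+(1+\theta)^n\,\mathbb E_I[c_Ig_I\omega_I].$$
Define $\tilde f_g$ by replacing $\mathbb E_I$ with an average over independent samples $I_1,\dots,I_k$.

The expected maximum of $2^{n+1}$ Rademacher sums, each with coefficient vector of length at most $a$, is at most $a\sqrt{2(n+1)\log2}$. Symmetrization and $\mathbb Eg_I^2=1$ therefore give
$$\mathbb E\|\tilde f_g-f_g\|_\infty\le4e^{\sqrt n}\sqrt{n/k},$$
where the expectation is over both $g$ and the sample.

Take $k=\lceil16ne^{2\sqrt n}\rceil$, and fix a sample for which the expectation over $g$ is at most one. Restrict $Y$ to the span of the characters $\omega_j$ and $\omega_{I_l}$. This space is translation invariant and contains every $\tilde f_g$. Thus $\mathbb E\operatorname{dist}(ug,N)\le\sqrt e+1$, and (10) gives ratio $c\sqrt n$.

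The resulting obstruction occupies at most $2n+k\le e^{C\sqrt n}$ dimensions, which proves (i).

### B.4 Part (iii)

Let $X$ be the given space. Choose $F:\mathbb R^n\to X$ with $\mathbb E\|F(g)\|^2=1$ and $\mathbb E\|F_{\rm lin}(g)\|^2\ge K^2/4$. Let $Y=L^2(\{\pm1\}^k;X)$, which is isometric to an $\ell_2$-sum of copies of $X$, and take $N$ as in B.1.

For independent standard Gaussian blocks $g_j\in\mathbb R^n$, put
$$\zeta_\omega=k^{-1/2}\sum_j\omega_jg_j,\qquad(ug)(\omega)=F_{\rm lin}(\zeta_\omega),\qquad f_g(\omega)=F(\zeta_\omega).$$
Each $\zeta_\omega$ is standard Gaussian. Hence $\mathbb E\|f_g\|_Y\le1$, and moment equivalence gives $\mathbb E\|ug\|_Y\ge cK$.

Let $h_g$ be the degree-one Fourier part of $f_g-ug$. The vectors $\zeta_\omega,\zeta_{\omega'}$ have correlation $\varrho=\langle\omega,\omega'\rangle/k$, and the degree-one projection has kernel $k\varrho$. Let $\alpha_j\ge0$ be the squared Euclidean $L^2$ norm of the degree-$j$ Hermite component of $F$. Then
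$$\mathbb E_{g,\omega}|h_g(\omega)|^2=\mathbb E_{\omega,\omega'}\Big[k\varrho\sum_{j\ne1}\alpha_j\varrho^j\Big]\le k\,\mathbb E\varrho^4\sum_j\alpha_j\le\frac3k\,\mathbb E|F(g)|^2,$$
since the terms with even $j$ vanish by symmetry.

For large $k$, it follows that $\mathbb E\operatorname{dist}(ug,N)\le\mathbb E\|f_g-h_g\|_Y\le2$. By (10), the triple has ratio $cK$. Placing $S$ in further copies of $X$ proves (iii). ∎

## C Proof of Theorem 3

Choose $F$ with $\mathbb E\|F(g)\|^2=1$ such that $V=F_{\rm lin}(g)$ satisfies $\mathbb E\|V\|^2>K^2/4$. By adding a small independent Gaussian to $F$ and renormalizing, we may assume that $\Sigma=\operatorname{Cov}V\succ0$. Then $m:=\mathbb E\|V\|\ge cK$. For every $\phi$,
$$\phi^\top\Sigma\phi\le\mathbb E\langle\phi,F(g)\rangle^2\le\|\phi\|_*^2.\tag{11}$$
The two classes are the laws of $2V$ and $V$.

**The optimal loss.** By (11), $\|V\|$ is a 1-Lipschitz function of $g$. Gaussian concentration shows that thresholding $\|x\|$ at $3m/2$ has loss at most $e^{-m^2/128}$ at budget $m/4$.

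**Quadratic potentials.** Suppose that $\ell(q,\beta)<\frac12-\eta$. Then
$$P_y\{yq>\beta\|\nabla q\|_*\}>2\eta\qquad\text{for both }y.\tag{12}$$
In particular, $q$ is not constant. Write $\nabla q(x)=Ax+b$ and $\tau^2=\mathbb E\|2AV+b\|_*^2>0$.

By symmetry and convexity, $\mathbb E\|2AV\|_*^2\le\tau^2$ and $\mathbb E\|AV+b\|_*^2\le\tau^2$. Since $AV$ is linear in $g$,
$$\mathbb Eq(2V)-\mathbb Eq(V)=\tfrac32\mathbb E\langle AV,V\rangle=\tfrac32\mathbb E\langle AV,F(g)\rangle\le\tfrac34\tau.$$
The Poincaré inequality and (11) give $\operatorname{Var}q(V)\le\tau^2$ and $\operatorname{Var}q(2V)\le4\tau^2$.

By (12) for $y=-1$ and Chebyshev's inequality, $\mathbb Eq(V)\le\tau/\sqrt{2\eta}$. Hence $q(2V)\le4\tau/\sqrt\eta$ with probability at least $1-\eta$. Now (12) for $y=1$ gives
$$\Pr\Big[\|2AV+b\|_*\le\frac{4\tau}{\beta\sqrt\eta}\Big]>\eta.$$
Fact (G2) and moment equivalence imply $\tau\le C\tau/(\beta\eta^{3/2})$. Thus $\beta\le C\eta^{-3/2}$, and at every larger budget $L_Q\ge\frac12-\eta$. ∎
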